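# Provably Efficient Exploration by Self-Imitation in Stochastic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agents that learn only by imitating a filtered set of their own episodes. Such agents are widely used, yet their known guarantees need exact expectations, nearly deterministic dynamics, or data that already cover good behavior. We show that self-imitation alone explores efficiently in every episodic tabular MDP. Our algorithm, `ArClo`, keeps the successful episodes and a few episodes leading to each visited state, then refits its policy by weighted maximum likelihood. It stores no model and no value function. With $S$ states over all stages, $A$ actions and horizon $H$, its expected regret over $K$ episodes is $\widetilde O(H\sqrt{SAK})$. Up to logarithms, this dependence on $S$, $A$ and $K$ is optimal among all algorithms. Without rewards, `ArClo` builds a policy cover in $\lceil H\ln A\rceil$ rounds, from a number of episodes nearly linear in $S$. In contrast, we prove that goal-conditioned supervised learning can remain exponentially suboptimal forever, even with infinite data. Finally, we extend the guarantees to unbounded environments in which most states cannot be controlled.

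## 1 Introduction

A simple approach to reinforcement learning (RL) is to sample episodes, keep the desirable ones and train the policy to reproduce them. When an episode is kept for its reward, this gives reward-weighted regression [1, 2] and the rejection-sampling methods used for language models [3]. Rewards may be too rare for that, so other methods also keep episodes for the states they reach. Examples include the archive of Go-Explore [4], imitation of diverse or novel episodes [5, 6], and goal-conditioned supervised learning (GCSL) [7].

The theory of these methods is limited. With exact expectations, reward-weighted regression is an instance of expectation-maximization [1] and converges to an optimal policy [8]. This gives no sample complexity, since the first success may take exponentially long to appear. The performance guarantees for goal- and return-conditioned imitation assume coverage and deterministic or nearly deterministic dynamics [7, 9]. In stochastic environments these conditioned methods can fail, partly because they imitate episodes that were merely lucky [10, 11, 12]. Exploration by random actions is known to be efficient under structural conditions [13], or when combined with value learning on diverse tasks [14]. To our knowledge, it has remained open whether an agent that *only imitates* can explore an arbitrary stochastic MDP with polynomially many episodes.

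We answer this question positively. Our contributions are the following.

- We give a self-imitation algorithm, `ArClo`, with regret $\widetilde O(H\sqrt{SAK})$ in every episodic MDP. It needs no coverage assumption and no simulator.
- Without rewards, the same algorithm computes a policy cover in $\lceil H\ln A\rceil$ rounds. The number of episodes is nearly linear in $SA$.
- We construct an MDP in which a goal can be reached with probability $1/4$, while every iterate of exact GCSL reaches it with probability $2^{-\Omega(H)}$.
- We obtain a return-then-explore procedure whose policies are all trained by imitation. Its cost depends on the number of controllable states, even when the state space is infinite.

## 2 Learning by Self-Imitation

### 2.1 Episodic MDPs

The states are divided into disjoint countable layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal layer $\mathcal S_{H+1}=\{\top,\bot\}$ that represents success and failure. We write $\mathcal S:=\mathcal S_1\cup\dots\cup\mathcal S_H$ and $S:=|\mathcal S|$, so $S$ counts the states of *all* stages. There are $A\ge2$ actions. Taking action $a$ in $s\in\mathcal S_h$ leads to a state of $\mathcal S_{h+1}$ drawn from an unknown distribution $p(\cdot|s,a)$.

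A policy $\pi$ assigns a distribution over actions to each state. Let $d^\pi(s)$ be the probability that an episode of $\pi$ visits $s$, and set
$$J(\pi):=d^\pi(\top),\qquad J^\star:=\max_\pi J(\pi).$$
For $\mathcal C\subseteq\mathcal S$, let $\eta(\mathcal C)$ be the largest probability, over all policies, of visiting $\mathcal S\setminus\mathcal C$. A set with small $\eta$ is known as a *core* [15].

This model also covers rewards $r_h\in[0,1]$ received at every step. The learner draws a uniform stage $h$, declares success with probability $r_h$, and ignores the rest of the episode. This simulates an MDP of the above form with two more states per layer, in which $J(\pi)$ is the expected total reward divided by $H$.

### 2.2 Objectives

Arbitrary imitation weights could hide a planner, so we restrict what they may depend on.

**Definition 1 (Self-imitation).** A self-imitation algorithm proceeds in rounds. In each round it runs its current policy, gives each observed step a nonnegative weight, and maximizes the weighted log-likelihood of the actions. The fit may be smoothed with fixed amounts of the current and uniform policies. The weight of a step depends only on its stage, the outcome of its episode, the visit counts of that episode's states in the current round, and independent coin flips.

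The *regret* of an algorithm that runs $\pi^{(k)}$ in episode $k$ is $\sum_{k=1}^K\mathbb E[J^\star-J(\pi^{(k)})]$. In the absence of rewards, we use a version of the coverage criterion of [16, 17].

**Definition 2 (Policy cover).** A mixture of policies with visit probabilities $\bar d$ is a $(B,\tau)$-cover if, for every policy $\pi$ and every $h\le H$,
$$\sum_{s\in\mathcal S_h}\frac{d^\pi(s)}{\bar d(s)+\tau}\le B.$$

In each layer, any policy then visits the states with $\bar d(s)<\tau$ with total probability at most $2B\tau$. Every other state satisfies $\bar d(s)\ge \max_\pi d^\pi(s)/(2B)$.

## 3 The `ArClo` Algorithm

`ArClo`, short for *Archive and Clone*, is given in Alg. 1. Each round first measures how often the current policy visits each state (step ①). It then draws fresh episodes and archives about $M$ visits per state, or all visits if the state is rare (step ②). A step serves as a demonstration if it is followed by an archived visit or by a success. Its weight is mildly discounted by the distance to that event (step ③). A single policy, which receives no goal as input, is then fitted to all the demonstrations (step ④).

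---

**Algorithm 1: `ArClo`**

**Input:** batch size $n$, number of rounds $T$, smoothing $\beta\ge1$, archive size $M$.

Set $\gamma:=H/(H+1)$ and $m:=\beta A(H+1)$. Let $\pi_1$ be the uniform policy.

For $t=1,\dots,T$:

① **Counting.** Run $\pi_t$ for $n$ episodes. Let $N(s)$ be the number of visits to $s$.

② **Archiving.** Run $\pi_t$ for $n$ new episodes. Archive each visit to a state $s\in\mathcal S$ independently with probability $\lambda(s):=\min\{1,M/N(s)\}$, where $\lambda(s):=1$ if $N(s)=0$.

③ **Weighting.** In each new episode, set $u_{H+1}:=1$ if it succeeded and $u_{H+1}:=0$ otherwise. For $h=H,\dots,1$, give step $h$ the weight $w_h:=\gamma u_{h+1}$. Then set $u_h:=1$ if the visit to $s_h$ was archived, and $u_h:=w_h$ otherwise.

④ **Cloning.** Let $k(s,a)$ be the total weight of the steps at $(s,a)$, and let $k(s):=\sum_a k(s,a)$. Set
$$\pi_{t+1}(a|s):=\frac{k(s,a)+\gamma m\,\pi_t(a|s)+\beta}{k(s)+m}.\tag{1}$$

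**Output:** the uniform mixture of $\pi_1,\dots,\pi_T$.

---

Eq. 1 is normalized because $\gamma m+\beta A=m$. It is the maximum-likelihood fit to the weighted steps together with $m$ pseudo-observations per state, distributed as $\gamma\pi_t(\cdot|s)+(1-\gamma)/A$. Hence `ArClo` satisfies Def. 1. In *reward-free mode*, every episode is treated as a failure.

**Computational Complexity.** Only the current policy is needed to start the next round, and it stays uniform at states never visited. If $S'$ states have been seen, a round takes $O(nH+S'A)$ operations. The state space need not be known in advance.

## 4 Sample Complexity Analysis of `ArClo`

Our main result holds for every batch size and every number of rounds.

**Theorem 1.** *Run `ArClo` with $\beta=1$ and $M=2A(H+1)+\ln n$. For every MDP, all $n,T\ge1$, and every finite $\mathcal C\subseteq\mathcal S$ containing $s_1$,*
$$J^\star-\frac1T\sum_{t=1}^T\mathbb E\,J(\pi_t)\le \frac{J^\star H\ln A}{T}+\frac{4|\mathcal C|M}{n}+e\,\eta(\mathcal C).\tag{2}$$
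*In particular, if $S$ is finite, there is a batch size depending only on $(S,A,H,K)$ for which the regret over $K$ episodes is*
$$O\Big(\sqrt{HS(AH+\ln K)\,K\ln A}\Big)=\widetilde O\big(H\sqrt{SAK}\big).$$

Eq. 2 has three consequences. **1)** Expected suboptimality $\varepsilon$ is reached after $\widetilde O(H^2SA/\varepsilon^2)$ episodes. **2)** Given a lower bound $J_0\le J^\star$, expected value $(1-\varepsilon)J^\star$ is reached after $\widetilde O(H^2SA/(\varepsilon^2J_0))$ episodes. This takes $O(H\ln A/\varepsilon)$ rounds, however rare success is. **3)** The bound adapts to the best core without knowing it, so it also applies to infinite state spaces.

The archive explores on its own, as the next result shows.

**Theorem 2.** *Let $S$ be finite and $\tau,\delta\in(0,1)$. Set $T=\lceil H\ln A\rceil$ and $\iota=\ln(4SAT/\delta)$. Run `ArClo` in reward-free mode with $\beta=(H+1)\iota$, $M=2m$ and $n=\lceil m/\tau\rceil$. With probability at least $1-\delta$, its output is an $(8e^4S,\tau)$-cover.*

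Taking $\tau=\varepsilon/(16e^4S)$ shows that $\widetilde O(H^3SA/\varepsilon)$ episodes suffice to cover each layer, except for a set that no policy visits with probability above $\varepsilon$.

### 4.1 Proof Sketch of Theorem 1

The full proofs are in Apps. A–D. We use two quantities that the algorithm never computes. Let $Q(s,a)$ be the expected weight of a step at $(s,a)$, and let $U(s)$ be the expectation of $u_h$ on arrival at $s$.

**One Cloning Step.** We show that, up to a negligible term,
$$\mathbb E\ln\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}\ge\mathbb E\ln\frac{Q(s,a)}{U(s)}.\tag{3}$$
This holds at *every* state, including those for which there are no data. Each ingredient of the algorithm has a role here. The pseudo-count $\beta$ cancels the effect of sampling noise on the logarithm. The archive raises $U(s)$ where data are scarce and the update is slow. The discount ensures $Q\le\gamma$, which pays for the uniform smoothing. The archive and the discount thus do the work of the $1/n$ bonuses of [18] and the dilated bonuses of [19], with no dynamic programming.

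**Accounting for Luck.** We sum Eq. 3 along an episode of an optimal policy, conditioned on success. With deterministic dynamics the sum would telescope, since $Q(s_h,a_h)=\gamma U(s_{h+1})$. In general, the ratios $\gamma U(s_{h+1})/Q(s_h,a_h)$ remain. Their product has mean at most one before the conditioning. By Jensen's inequality, all the luck in the episode therefore costs only $\ln(1/J^\star)$.

**Summing over Rounds.** In round $t$, the expected log-likelihood of the optimal actions thus grows by at least $\ln(\gamma^HJ^\star/U_t(s_1))$. Its total growth is at most $H\ln A$. This potential argument goes back to Arimoto [20]. Finally, $U_t(s_1)$ exceeds $\gamma^HJ(\pi_t)$ by at most the probability that an episode is archived, which is $O(SM/n)$ in expectation.

### 4.2 Comparison with GCSL and Other Methods

Without the archive, Alg. 1 stays uniform until the first success. On a combination lock this takes $A^H$ episodes in expectation. The usual remedy is hindsight relabeling [7], whose infinite-data form is as follows.

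Fix a finite set of goals in $\mathcal S_H$, and let $\pi_1(\cdot|s,g)$ be uniform. Let $\mathbb P_t$ be the law of an episode of $\pi_t(\cdot|\cdot,g')$, where the commanded goal $g'$ is uniform. *Exact GCSL* sets
$$\pi_{t+1}(a|s,g):=\mathbb P_t\big(a\text{ is taken at }s\ \big|\ \text{the episode visits } s\text{ and }g\big),$$
and uses the uniform distribution when the conditioning event has probability zero. Iterations of this kind are known to be suboptimal in stochastic environments [11, 12]. We show that the loss can be exponential.

**Proposition 1.** *For every integer $L\ge32$, there is an MDP with $O(L^2)$ states, $L$ actions, horizon $L+2$ and $L+1$ goals with the following property. One goal can be reached with probability $1/4$, but every policy $\pi_t(\cdot|\cdot,g)$ of exact GCSL reaches it with probability at most $2^{-L}$.*

The proof is in App. E. By Thm. 2, reward-free `ArClo` reaches this goal with probability $\Omega(L^{-2})$ after polynomially many episodes. By Thm. 1, it becomes near-optimal when the goal is rewarded.

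We next compare with algorithms outside Def. 1. The lower bound $\Omega(\sqrt{SAK})$ for contextual bandits with $K\ge SA$ [21] applies to our model. Thm. 1 is therefore optimal in $S$, $A$ and $K$ up to logarithms. With per-step rewards and $S_0$ states per stage, it gives regret $\widetilde O(\sqrt{H^5S_0AK})$. This matches optimistic Q-learning with Hoeffding bonuses [22], and is a factor $H$ above the minimax rate [23]. Among methods that use Monte Carlo returns and explicit bonuses but no Bellman backups, the best bound we know is that of [24]. It is cubic in both $SA$ and $1/\varepsilon$, although it also covers linear function approximation.

### 4.3 Returning and Exploring in Unbounded Environments

Suppose that some action produces an endless supply of new states. Then there is no small core, and the archive is drawn to this noise. We address this with a finite-horizon version of the incrementally controllable states of Lim and Auer [25].

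For $\mathcal X\subseteq\mathcal S$, let $d^\pi_{\mathcal X}(s)$ be the probability that $\pi$ visits $s$ with all earlier states in $\mathcal X$. For $\rho\in(0,1]$, define $\mathcal K_\rho\subseteq\mathcal S$ layer by layer. It contains $s_1$, and it contains a later state $s$ exactly when $\max_\pi d^\pi_{\mathcal K_\rho}(s)\ge\rho$. Let $J^\star_\rho:=\max_\pi d^\pi_{\mathcal K_\rho}(\top)$.

Our procedure returns to each accepted state, tries every action, and trains `ArClo` to reach each state that it finds. Following Tarbouriech et al. [26], it merges the states outside the accepted set into a meta-state during training.

**Corollary 1.** *Let $\varepsilon,\delta\in(0,1)$ and $\kappa:=|\mathcal K_{\rho/2}|+H$, which need not be known. With probability at least $1-\delta$, the procedure of App. F stops after*
$$\widetilde O\Big(\frac{H^2\kappa^2A^2}{\rho^2}+\frac{H^2\kappa A}{\varepsilon^2}\Big)$$
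*episodes and returns*

- *a set $\mathcal K$ with $\mathcal K_\rho\subseteq\mathcal K\subseteq\mathcal K_{\rho/2}$;*
- *for each $s\in\mathcal K$, a policy that reaches $s$ with probability at least $\rho/2$;*
- *a policy $\pi$ with $J(\pi)\ge J^\star_\rho-\varepsilon$.*

*The bound, including its logarithmic factors, does not depend on $S$.*

## 5 Conclusion and Extensions

**Connections to practical methods.** An agent that imitates its successes and a few episodes per visited state explores every tabular MDP efficiently. Our guarantees concern `ArClo` and do not cover the published implementations of [4, 5, 6]. They do show that the principle behind those methods is sound under arbitrary stochastic dynamics.

**Future work.** Three questions remain open: **1)** whether self-imitation can attain the minimax dependence on $H$; **2)** whether the last iterate satisfies the guarantee proved here for the mixture; **3)** whether the analysis extends to lossy state representations or parametric policies.

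# Appendix

## A Useful Results on Bounded Sums

Let $X=\sum_{i=1}^nX_i$, where the $X_i\in[0,1]$ are independent, and let $\mu:=\mathbb EX$. The first lemma is a form of the classical inequality behind the add-one estimator. The second is a Chernoff bound.

**Lemma 1.** *For every $c>0$,*
$$\mathbb E\frac1{X+1+c}\le\frac1{\mu+c}\qquad\text{and}\qquad\mathbb E\ln(X+1+c)\ge\ln(\mu+c).$$

*Proof.* Let $Y_i:=X-X_i$, so that $X+c\le Y_i+1+c\le X+1+c$. Since $X_i$ and $Y_i$ are independent,
$$\mathbb E[X_i]\;\mathbb E\frac1{X+1+c}\le\mathbb E\frac{X_i}{Y_i+1+c}\le\mathbb E\frac{X_i}{X+c}.$$
Sum over $i$ and add $\mathbb E\frac{c}{X+1+c}\le\mathbb E\frac c{X+c}$. This gives $(\mu+c)\,\mathbb E\frac1{X+1+c}\le1$. The second claim follows by Jensen's inequality. ∎

**Lemma 2.** *For $\theta\in(0,1]$, we have $\mathbb Ee^{\pm\theta X}\le e^{(\pm\theta+\theta^2)\mu}$. Hence, for $\iota>0$, each of the following holds with probability at least $1-e^{-\iota}$:*
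$$X\ge(1-\theta)\mu-\iota/\theta,\qquad X\le(1+\theta)\mu+\iota/\theta.$$

*Proof.* For $x\in[0,1]$, we have $e^{\pm\theta x}\le1+(\pm\theta+\theta^2)x$. Independence gives the first claim, and Markov's inequality gives the rest. ∎

## B Analysis of One Round

### B.1 Expected Weights

Fix a round $t$ and omit it from the notation where possible. Let $\mathcal F_t$ be the history up to the end of step ① of this round. It determines $\pi_t$ and $\lambda$.

Set $U(\bot):=0$ and $U(\top):=1$, except that $U(\top):=0$ in reward-free mode. For $s\in\mathcal S$, define backward over the layers
$$Q(s,a):=\gamma\sum_{s'}p(s'|s,a)U(s'),\qquad V(s):=\sum_a\pi_t(a|s)Q(s,a),$$
$$U(s):=\lambda(s)+(1-\lambda(s))V(s).$$
Both theorems use $M\ge2m\ge1$. Hence $0\le Q\le\gamma$ and $1/n\le\lambda\le U\le1$ on $\mathcal S$.

Condition on $\mathcal F_t$. By backward induction and the Markov property, $Q(s,a)$ is the mean of $w_h$ given $(s_h,a_h)=(s,a)$, and $U(s)$ is the mean of $u_h$ given $s_h=s$. The episodes of step ② and their weights are independent, and each episode visits a state at most once. So $k(s,a)$ and $k(s)$ are sums of $n$ independent variables in $[0,1]$. With $\nu(s):=n\,d^{\pi_t}(s)$, their means are
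$$\mathbb E[k(s,a)|\mathcal F_t]=\nu(s)\pi_t(a|s)Q(s,a),\qquad\mathbb E[k(s)|\mathcal F_t]=\nu(s)V(s).\tag{4}$$

Let $\lambda^\circ(s):=m/(\nu(s)+m)$ and $\xi(s):=\max\{1,\lambda^\circ(s)/\lambda(s)\}$. At every state,
$$\nu V+m=(\nu+m)\big(V+\lambda^\circ(1-V)\big)\le(\nu+m)\,\xi\,U,\tag{5}$$
because $U=V+\lambda(1-V)$.

### B.2 The Cloning Step

**Lemma 3.** *Suppose that $M\ge2m$. For every $s\in\mathcal S$ and every action $a$,*
$$\mathbb E\ln\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}\ge\mathbb E\ln\frac{Q(s,a)}{U(s)}-e^{-M},$$
*with the convention $\ln 0=-\infty$.*

*Proof.* Condition on $\mathcal F_t$. Apply Lem. 1 to the numerator of Eq. 1, using $\beta\ge1$ and $c=\gamma m\pi_t(a|s)>0$. Apply Jensen's inequality to the denominator. By Eq. 4,
$$\mathbb E\Big[\ln\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}\,\Big|\,\mathcal F_t\Big]\ge\ln\frac{\nu(s) Q(s,a)+\gamma m}{\nu(s) V(s)+m}\ge\ln\frac{Q(s,a)}{U(s)}-\ln\xi(s).$$
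The last inequality uses $Q\le\gamma$ and Eq. 5.

It remains to bound $\mathbb E\ln\xi(s)$. Let $x:=M/\lambda^\circ(s)$. Since $M\ge2m$, we have $x\ge2\nu(s)+M\ge1$. Moreover, $\xi(s)=\max\{1,N(s)/x\}$, so
$$\ln\xi(s)\le(N(s)-x)_+\le e^{N(s)-x}.$$
Given $\pi_t$, the count $N(s)$ is binomial with mean $\nu(s)$. Lem. 2 with $\theta=1$ gives $\mathbb E[\ln\xi(s)\,|\,\pi_t]\le e^{2\nu(s)-x}\le e^{-M}$. ∎

### B.3 Summing along an Episode

Take any policy $\pi$, a stage $h\le H+1$, and a function $F:\mathcal S_h\to[0,1]$ with $Z:=\mathbb E^\pi F(s_h)>0$. Let $q$ be the law on episodes that has density $F(s_h)/Z$ with respect to the law of $\pi$.

**Lemma 4.** *Fix a realization of $\mathcal F_t$, and suppose that $U>0$ wherever $F>0$. Then*
$$\mathbb E_q\sum_{j<h}\ln\frac{Q(s_j,a_j)}{U(s_j)}\ge\ln\frac{\gamma^{h-1}Z}{U(s_1)}+\mathbb E_q\ln\frac{U(s_h)}{F(s_h)}.$$

*Proof.* Define
$$\Lambda:=\prod_{j<h}\frac{\gamma U(s_{j+1})}{Q(s_j,a_j)},$$
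with $0/0:=0$. Under $\pi$, the $j$-th factor has conditional mean at most one given the episode up to $a_j$. Hence $\mathbb E^\pi\Lambda\le1$. Under $q$, all the factors are almost surely positive, and
$$\prod_{j<h}\frac{Q(s_j,a_j)}{U(s_j)}=\frac{\gamma^{h-1}}{U(s_1)}\cdot\frac{U(s_h)}{F(s_h)}\cdot\frac{F(s_h)}{\Lambda}.$$
Take logarithms and expectations under $q$. By Jensen's inequality,
$$\mathbb E_q\ln\frac{F(s_h)}\Lambda\ge-\ln\mathbb E_q\frac{\Lambda}{F(s_h)}\ge-\ln\frac{\mathbb E^\pi\Lambda}{Z}\ge\ln Z.$$
All these logarithms are $q$-integrable. The only ones that can be unbounded are $\ln F(s_h)$ and, when $h=H+1$, $\ln p(\top|s_H,a_H)$. These are integrable because $x\ln x$ is bounded on $(0,1]$. ∎

Since $\pi_1$ is uniform, every law $q$ also satisfies
$$\sum_{t=1}^T\mathbb E_q\sum_{j<h}\ln\frac{\pi_{t+1}(a_j|s_j)}{\pi_t(a_j|s_j)}=\mathbb E_q\sum_{j<h}\ln\big(A\,\pi_{T+1}(a_j|s_j)\big)\le H\ln A.\tag{6}$$

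## C Proof of Theorem 1

We may assume that $J^\star>0$. Here $m=A(H+1)$ and $M=2m+\ln n\ge8$.

### C.1 Lower Bound on $U_t(s_1)$

Let $q$ be the law of an episode of an optimal policy, conditioned on success. This is the case $h=H+1$, $F=\mathbf 1_{\{\top\}}$ and $Z=J^\star$ of Lem. 4, whose last term then vanishes.

The law $q$ does not depend on the run of the algorithm. We may therefore integrate Lem. 3 against $q$, exchange the two expectations, and apply Lem. 4. Summing over rounds and using Eq. 6 gives
$$H\ln A\ge\sum_{t=1}^T\Big(\ln(\gamma^HJ^\star)-\mathbb E\ln U_t(s_1)-He^{-M}\Big).$$
We have $He^{-M}=He^{-2m}/n\le1/n$. Jensen's inequality and $e^{-x}\ge1-x$ then yield
$$\frac1T\sum_{t=1}^T\mathbb E\,U_t(s_1)\ge\gamma^HJ^\star\Big(1-\frac{H\ln A}T-\frac1n\Big).\tag{7}$$

### C.2 Upper Bound on $U_t(s_1)$

If no visit of an episode is archived, then $u_1=\gamma^Hu_{H+1}$. Otherwise $u_1\le1$. In the latter case, the episode either visits $\mathcal S\setminus\mathcal C$ or has an archived visit in $\mathcal C$. Therefore
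$$U_t(s_1)\le\gamma^HJ(\pi_t)+\eta(\mathcal C)+\sum_{s\in\mathcal C}d^{\pi_t}(s)\lambda_t(s).\tag{8}$$
In reward-free mode, the first term on the right is absent.

We have $\lambda_t(s)\le(M+1)/(N_t(s)+1)$. Letting $c\to0$ in Lem. 1 gives $\nu_t(s)\,\mathbb E[1/(N_t(s)+1)\,|\,\pi_t]\le1$. So each term of the sum in Eq. 8 has expectation at most $(M+1)/n$.

### C.3 The Suboptimality and Regret Bounds

Combine Eqs. 7 and 8, and use $\gamma^{-H}\le e$:
$$J^\star-\frac1T\sum_{t=1}^T\mathbb E\,J(\pi_t)\le\frac{J^\star H\ln A}T+\frac{1+e|\mathcal C|(M+1)}n+e\,\eta(\mathcal C).$$
Since $M\ge8$ and $|\mathcal C|\ge1$, we have $1+e|\mathcal C|(M+1)\le4|\mathcal C|M$. This proves Eq. 2.

For the regret, let $\bar M:=2A(H+1)+\ln K$ and $D:=S\bar MH\ln A$. We must prove a bound of $O(\sqrt{DK})$, which is immediate if $K\le D$. Otherwise, choose
$$n:=\Big\lceil\frac{\sqrt{DK}}{H\ln A}\Big\rceil,\qquad T:=\Big\lceil\frac K{2n}\Big\rceil.$$
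Then $n\le3K$, so $M\le2\bar M$. Each episode has nonnegative regret, so it suffices to bound the regret of all $2nT\ge K$ episodes. By Eq. 2 with $\mathcal C=\mathcal S$, this is at most
$$2nH\ln A+8TSM=O\big(\sqrt{DK}+H\ln A+S\bar M\big)=O\big(\sqrt{DK}\big).\qquad∎$$

## D Proof of Theorem 2

### D.1 High-Probability Event

Let $\theta:=1/(H+1)$, so that $1-\theta=\gamma$ and $\iota/\theta=\beta$. Apply Lem. 2 conditionally in each round, and take a union bound over at most $4SAT$ events. With probability at least $1-\delta$, the following hold in all rounds and for all $(s,a)$:
$$k(s,a)+\beta\ge\gamma\,\nu(s)\pi_t(a|s)Q(s,a),\qquad k(s)\le(1+\theta)\nu(s)V(s)+\beta,$$
$$\nu(s)/2-2\iota\le N(s)\le2\nu(s)+\iota.$$
We work on this event, and the rest of the proof is deterministic.

Since $M=2m\ge\iota$, we have $N(s)\le2\nu(s)+M=M/\lambda^\circ(s)$. Hence $\lambda\ge\lambda^\circ$ and $\xi=1$.

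If $\nu(s)\ge4M$, then $\nu(s)\ge8\iota$ and $N(s)\ge\nu(s)/4$, so $\nu(s)\lambda(s)\le4M$. The same bound is trivial if $\nu(s)<4M$. Eq. 8 with $\mathcal C=\mathcal S$ now gives
$$U_t(s_1)\le 8Sm/n.\tag{9}$$

The numerator of Eq. 1 is at least $\gamma\pi_t(a|s)(\nu+m)Q(s,a)$. Since $\beta\le\theta m$, its denominator is at most $(1+\theta)(\nu V+m)$. By Eq. 5, this is at most $\gamma^{-1}(\nu+m)U(s)$. Thus
$$\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}\ge\gamma^2\,\frac{Q_t(s,a)}{U_t(s)}.\tag{10}$$

### D.2 The Cover Property

Fix a policy $\pi$ and a stage $h\le H$. Let $\bar d:=\frac1T\sum_td^{\pi_t}$ and $F(s):=m/(n\bar d(s)+m)$. By the inequality of arithmetic and geometric means,
$$F(s)\le\prod_{t=1}^T\lambda_t^\circ(s)^{1/T}\le\prod_{t=1}^TU_t(s)^{1/T}.$$
So the last term of Lem. 4 has a nonnegative sum over the rounds. Combining that lemma with Eqs. 6, 9 and 10 gives
$$H\ln A\ge T\ln\frac{\gamma^{3(h-1)}Z}{8Sm/n}.$$
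Since $T\ge H\ln A$ and $\gamma^{h-1}\ge1/e$, we obtain $Z\le8e^4Sm/n$. On the other hand, $m/n\le\tau$, so
$$Z=\frac mn\sum_{s\in\mathcal S_h}\frac{d^\pi(s)}{\bar d(s)+m/n}\ge\frac mn\sum_{s\in\mathcal S_h}\frac{d^\pi(s)}{\bar d(s)+\tau}.$$
The two bounds on $Z$ prove the claim. ∎

## E Proof of Proposition 1

**The MDP.** There are goals $g_0,\dots,g_L$, intermediate states $x_1,\dots,x_L$, and a dead end that is not a goal.

- At $s_1$, action $i\in\{1,\dots,L\}$ leads to $x_i$ with probability $2^{-i}$ and to $g_i$ otherwise.
- At $x_i$ with $i<L$, one action *advances* to $x_{i+1}$.
- Every other action at $x_i$, and every action at $x_L$, *exits*. An exit from $x_i$ leads to $g_0$ with probability $2^{i-L-1}$ and to the dead end otherwise.

Place $x_i$ in layer $i+1$, and place the goals and the dead end in layer $L+2$. Pad the transitions with $O(L^2)$ waiting states, where actions have no effect. Taking action $1$, advancing to $x_L$ and exiting reaches $g_0$ with probability $1/4$.

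**The other goals.** For $j\ge1$, the goal $g_j$ cannot be reached from any $x_i$. The policy for $g_j$ therefore stays uniform at these states. At $s_1$, it is uniform in the first round and chooses action $j$ afterwards. In both cases, $\sum_{j\ge1}\pi_t(i|s_1,g_j)=1$ for every $i$.

**The recursion for $g_0$.** Fix a round and consider the policy for $g_0$. Let $y_i$ be its probability of choosing action $i$ at $s_1$. Let $c_i$ be its probability of advancing at $x_i$, with $c_L=0$. Write its probability of visiting $x_i$ as $2^{-i}b_i$, and its probability of reaching $g_0$ from $x_i$ as $2^{i-L-1}v_i$. Then $b_1=y_1$, $v_L=1$, and
$$b_i=y_i+2c_{i-1}b_{i-1},\qquad v_i=1+c_i(2v_{i+1}-1).$$
The policies for $g_1,\dots,g_L$, taken together, are described by quantities $\bar b_i$ and $\bar v_i$. These obey the same recursions with $y_i$ replaced by $1$, and with $c_i$ replaced by $1/L$ for $i<L$. By Bayes' rule, the next round has
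$$y_i'=\frac{\bar v_i+y_iv_i}{\sum_{j=1}^L(\bar v_j+y_jv_j)},\qquad c_i'=\frac{2\bar b_i\bar v_{i+1}/L+2b_ic_iv_{i+1}}{\bar b_i\bar v_i+b_iv_i}\quad(i<L).$$

**An invariant.** We claim that $y_i\le3/L$ and $c_i\le1/8$ for all $i$, in every round. This holds in the first round. If it holds in a given round, the recursions imply
$$1\le v_i,\bar v_i\le\tfrac43,\qquad b_i\le\tfrac4L,\qquad\bar b_i\ge1.$$
It follows that
$$y_i'\le\frac8{3L}\le\frac3L,\qquad c_i'\le\frac8{3L}+\frac4{3L}=\frac4L\le\frac18,$$
which proves the claim.

In every round, and for every commanded goal, the probability of reaching $g_0$ after the first action $i$ is therefore at most $2^{-i}\cdot2^{i-L-1}\cdot\frac43\le2^{-L}$. ∎

## F Proof of Corollary 1

Any state $g\in\mathcal K_\rho\cap\mathcal S_{h+1}$ satisfies $p(g|s,a)\ge\rho$ for some $s\in\mathcal K_\rho\cap\mathcal S_h$ and some action $a$. Indeed, $d^\pi_{\mathcal K_\rho}(g)$ is a combination of these probabilities with total weight at most one. By induction over the layers, $\mathcal K_\rho$ is thus finite for every $\rho>0$.

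The procedure starts from $\mathcal K=\{s_1\}$ and performs the next two steps for $h=1,\dots,H-1$. Its $j$-th subroutine call is allowed failure probability $\delta':=\delta/(2j^2)$. All calls then succeed together with probability at least $1-\delta$.

**Return and explore.** For each $s\in\mathcal K\cap\mathcal S_h$ and each action $a$, run the policy stored for $s$ until it has reached $s$ a total of $\lceil\rho^{-1}\ln(2/(\rho\delta'))\rceil$ times. Take action $a$ each time, and record the next state as a candidate.

At most $1/\rho$ states have $p(g|s,a)\ge\rho$, so all of them are recorded with probability at least $1-\delta'/2$. The stored policy reaches $s$ with probability at least $\rho/2$. By Lem. 2, the call takes $\widetilde O(\rho^{-2})$ episodes with probability at least $1-\delta'/2$.

**Learn to return.** For each candidate $g$, simulate the following MDP of horizon $h$. An episode that leaves $\mathcal K$ by stage $h$ enters a chain of meta-states and fails. Any other episode succeeds exactly when $s_{h+1}=g$. This MDP has at most $|\mathcal K|+H$ states, and its optimal value is $J_g:=\max_\pi d^\pi_{\mathcal K}(g)$.

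Run `ArClo` as in Thm. 1, with $T=\lceil32H\ln A\rceil$ and the least $n$ such that $4(|\mathcal K|+H)M/n\le\rho/32$. Select an iterate uniformly at random. If $J_g\ge\rho$, Eq. 2 bounds its expected suboptimality by $J_g/16$. By Markov's inequality, its value is then at least $7\rho/8$ with probability at least $1/2$.

Repeat this $O(\ln(1/\delta'))$ times, and evaluate each selected policy in the simulated MDP on $O(\rho^{-1}\ln(1/\delta'))$ fresh episodes. If some policy has success frequency at least $3\rho/4$, add $g$ to $\mathcal K$ and store that policy. By Lem. 2, with probability at least $1-\delta'$, the state $g$ is accepted if $J_g\ge\rho$, and any stored policy has value at least $\rho/2$.

**Correctness.** Suppose that $\mathcal K_\rho\subseteq\mathcal K\subseteq\mathcal K_{\rho/2}$ on the first $h$ layers. The quantity $d^\pi_{\mathcal X}$ is nondecreasing in $\mathcal X$. Hence every $g\in\mathcal K_\rho\cap\mathcal S_{h+1}$ is a candidate with $J_g\ge\rho$, and it is accepted. Conversely, every accepted $g$ satisfies $\max_\pi d^\pi_{\mathcal K_{\rho/2}}(g)\ge J_g\ge\rho/2$, so it belongs to $\mathcal K_{\rho/2}$. Both inclusions follow by induction.

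**Final policy.** Run `ArClo` with the original reward, counting any episode that visits $\mathcal S\setminus\mathcal K$ as a failure. The optimal value of this MDP is at least $J^\star_\rho$. Choose $n$ and $T$ so that Eq. 2 is at most $\varepsilon/4$. A random iterate is then $\varepsilon/2$-optimal with probability at least $1/2$.

Repeat this $O(\ln(1/\delta'))$ times, estimate each value to within $\varepsilon/4$, and return the policy with the best estimate. With probability at least $1-\delta'$, its value is at least $J^\star_\rho-\varepsilon$. Its value in the original MDP can only be larger.

**Sample complexity.** The exploration calls take $\widetilde O(\kappa A/\rho^2)$ episodes in total and produce $\widetilde O(\kappa A/\rho)$ candidates. Each candidate costs $\widetilde O(H^2\kappa A/\rho)$ episodes, and the final policy costs $\widetilde O(H^2\kappa A/\varepsilon^2)$. Adding these terms gives the stated bound. ∎
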